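# The Worst-Case Price of Many Arms and Many e-Values in Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandoval, Waudby-Smith and Jordan showed that a statistician who chooses among $K$ arms and bets on $d+1$ e-values bounded by $b$ can reject a global null as fast as an oracle, to first order as $\alpha\to0$ with everything else fixed. We determine how close any test can come to the oracle at a finite level. Write $L=\log(1/\alpha)$, $g$ for the oracle's growth rate and $\tau$ for the rejection time. Consider one-sided testing of $d$ bounded means per arm, with $K,b\ge2$, $\alpha\le1/10$ and $\gamma\le c_0d^{-2}$. Up to absolute constants, the minimax value of $g\,\mathbb E[\tau]-L$ over alternatives with $g\ge\gamma$ is

$$Kd\log\Big(2+\frac L{Kd}\Big)+\sqrt{KL\log b}+K\log b+\log\log\frac1\gamma .$$

When $L/(Kd)\to\infty$ and the first term dominates, its exact constant is $1/2$. In this regime, the regret of a universal portfolio must be paid on every arm. The lower bound rests on an example, built from secret sharing on a tree, in which $m\ge d^{2+o(1)}$ observations cannot distinguish growth rate zero from growth rate of order $d/m$.

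## 1 Introduction

Suppose that a trial has $K$ formulations of a drug, that each patient receives one of them, and that $d$ bounded outcomes are recorded per patient. The sponsor wants to stop once it is clear that some formulation beats a benchmark on some outcome. A test by betting must learn both which formulation to give and how to spread its stake over the outcomes. An oracle who knows both needs about $\log(1/\alpha)/g$ patients, where $g$ is the largest Kelly growth rate among the arms.

Sandoval, Waudby-Smith and Jordan [1] proved that their algorithm SPRUCE matches this oracle as $\alpha\to0$, for each fixed distribution. SPRUCE charges the regret of a universal portfolio [2, 3] to every arm, both in its wealth and in the confidence bound that drives exploration. Only one arm matters in the long run, so one might hope that a better test could rank the arms cheaply and learn a single portfolio. We show that, in the worst case over alternatives that include weak signals, no test can do this. The paper is arranged as follows.

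1. Section 2 recalls the protocol of [1], defines the excess rejection time and discusses earlier work.
2. Section 3 gives the main example. With $d+1$ e-values in $[0,2]$, merely detecting a growth rate $\varepsilon\le d^{-1-o(1)}$ can require order $d/\varepsilon$ observations.
3. Section 4 proves a lower bound for all sequential tests of $d$ bounded means per arm, whether or not they bet. It then gives a betting test that matches the bound.
4. Section 5 collects the ingredients of the upper bound, including a portfolio strategy whose regret keeps the coefficient $d/2$ at weak signals.

**Notation.** Logarithms are natural, $\log_+=\max(\log,0)$, and $\triangle_d$ is the probability simplex in $\mathbb R^{d+1}$. We write $L=\log(1/\alpha)$ and $\beta=2+\log b$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\eta$ depends only on $\eta$.

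## 2 Preliminaries

### 2.1 Multi-armed testing by betting

Fix $K,d\in\mathbb N$ and $b\ge2$. A known measurable map $\mathbf E$ sends each observation to a vector in $[0,b]^{d+1}$. As in Assumption 1 of [1], some $\tilde\lambda\in\triangle_d$ satisfies $\tilde\lambda^\top\mathbf E\equiv1$. Playing $\tilde\lambda$ means not betting. A law is *null* if every coordinate of $\mathbf E$ has mean at most one under it.

In round $n$ the statistician chooses an arm $A_n$ using past observations and sees a fresh draw from its law $\mathsf Q_{A_n}$. Let $\mathbf E_n$ be the resulting vector and $N_a(n)$ the number of pulls of arm $a$ up to time $n$. The global null $\mathcal P$ says that all $K$ laws are null.

A *level-$\alpha$ test* is an allocation rule together with a stopping time $\tau$, both possibly randomized, such that $\mathbb P(\tau<\infty)\le\alpha$ throughout $\mathcal P$. For predictable portfolios $\lambda_n\in\triangle_d$, the wealth

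$$W_n=\prod_{t\le n}\lambda_t^\top\mathbf E_t \tag{1}$$

is a test supermartingale. By Ville's inequality, $\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}$ gives a level-$\alpha$ test.

The *growth rate* of a law $\nu$ is $g(\nu)=\max_{\lambda\in\triangle_d}\mathbb E_\nu\log\lambda^\top\mathbf E$, which lies in $[0,\log b]$. A maximizer $\lambda^*$ has the numeraire property [4, Theorem 16.2.2]:

$$\mathbb E_\nu\big[\lambda^\top\mathbf E/\lambda^{*\top}\mathbf E\big]\le1\qquad\text{for all }\lambda\in\triangle_d. \tag{2}$$

Put $g_a=g(\mathsf Q_a)$ and $g_{\mathsf Q}=\max_ag_a$. Our upper bounds hold for every map $\mathbf E$. Our lower bounds concern the following problem.

**Example 2.1 (One-sided testing of $d$ bounded means).** Observations are vectors $Y\in[0,b]^d$, and $\mathbf E=(1,Y)$. The global null says that every coordinate of every arm has mean at most one. For $d=1$ this is a rescaling of the one-sided bounded mean problem in [1].

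### 2.2 The excess rejection time

The oracle benchmark in [1] is $L/g_{\mathsf Q}$. We measure the delay beyond it in units of log-wealth.

**Definition 2.2 (Excess rejection time).** For $\gamma>0$, the *excess* of a test is

$$\mathcal E=\sup_{\mathsf Q:\,g_{\mathsf Q}\ge\gamma}\big\{g_{\mathsf Q}\,\mathbb E_{\mathsf Q}[\tau]-L\big\}.$$

The *minimax excess* $\mathcal E^\star$ is the infimum of $\mathcal E$ over all level-$\alpha$ tests.

**Remark 2.3 (On related work in sequential testing).** First-order optimal rejection times are studied for one arm in [5], for several arms in [1], and for general nulls in [6]. Arnold, Masini and Ziegel [7] treat multivariate one-sided mean testing with a single data stream. For one parametric stream, a correction of order $\log L$ goes back to Pollak [8], and an iterated logarithm at weak signals to Farrell [9]. Li and Cheung [10] give finite-confidence bounds for finding an arm whose scalar mean exceeds a threshold. We know of no earlier lower bound on rejection times in which the number of arms multiplies the number of e-values.

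**Remark 2.4 (On estimating a value without learning the optimizer).** In Kelly's horse race with uniform odds, the growth rate is $\log(d+1)$ minus the entropy. At constant accuracy, learning the portfolio takes order $d$ observations. Estimating the growth rate takes only order $d/\log d$ [11, 12], and testing uniformity takes order $\sqrt d$ [13]. Kong and Valiant [14] found similar savings in regression.

The closest lower bound to ours is that of Blanchard, Carpentier and Gutzeit [15], following Juditsky and Nemirovski [16]. For testing whether a Gaussian mean lies in an orthant from $m$ observations, they prove that the squared separation must be at least of order $d/(m\log^3d)$. Theorem 3.1 uses dependence between the coordinates to avoid any logarithmic loss.

## 3 Detecting a Favorable Game

For a prior $\pi$ on laws, let $\pi^{(m)}=\int\nu^{\otimes m}\,\mathrm d\pi(\nu)$ be the resulting law of $m$ observations.

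**Theorem 3.1 (A hidden favorable game).** There are sequences $m_0(d)=d^{2+o(1)}$ and $\delta_d\to0$, with $\delta_d\le1/256$, for which the following holds in Example 2.1. For all $d\ge176$ and $m\ge m_0(d)$, there are priors $\pi_0,\pi_1$ on laws on $[0,2]^d$ such that:

1. every law in the support of $\pi_0$ is null;
2. every law in the support of $\pi_1$ has growth rate at least $2^{-35}d/m$;
3. $\mathrm{TV}(\pi_0^{(m)},\pi_1^{(m)})\le\delta_d$.

*Proof sketch.* A bit at the root of a tree is passed down by secret sharing, so that no single child carries information about its parent. Each label below the root is observed through heavy noise. Information moves up a level only if two siblings both leak, and so the root stays hidden.

Nevertheless, any two valid labelings with different roots disagree on at least half of the leaves. Each e-value is a bet on one local configuration, long on the children and short on the parent. Along the true labeling these positions cancel and leave a diversified bet on all the leaves. The alphabets grow fast enough that the total loss of disagreement is bounded, and slowly enough that the number of e-values is linear in the number of leaves. Appendix A.1 has the full proof.

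Polynomial secret sharing is due to Shamir [17]. Its use for broadcasting on trees appears in Mossel and Peres [18], and hiding the root under heavy noise is studied by Janson and Mossel [19]. The cancelling positions follow the linear programming form of a dynamic program [20].

**Corollary 3.2.** Take $b=2$ and $d\ge176$ in Example 2.1. There is a threshold $\varepsilon_0(d)=d^{-1-o(1)}$ such that, for $\varepsilon\le\varepsilon_0(d)$, distinguishing $g(\nu)=0$ from $g(\nu)\ge\varepsilon$ with error probabilities at most $1/3$ takes $\Theta(d/\varepsilon)$ observations.

*Proof.* For the lower bound, take $m=\lfloor2^{-35}d/\varepsilon\rfloor$ in Theorem 3.1. For the upper bound, compare the estimate of Proposition 5.1 with $\varepsilon/2$. ∎

The exponent in $\varepsilon_0(d)$ is the best possible. If $g(\nu)\ge\varepsilon$, then some coordinate has mean at least $1+\varepsilon$, which Hoeffding's inequality detects from $O(\varepsilon^{-2}\log d)$ observations.

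Theorem 3.1 also limits the confidence bounds of [1], whose width contains a regret term of order $d\log(m)/m$. For $m\ge m_0(d)$, any upper confidence bound on the growth rate with coverage $0.9$ is at least $2^{-35}d/m$ with probability $0.89$ under some null law. Only the logarithm can be removed.

## 4 Matching Bounds on the Expected Rejection Time

Define

$$\Phi=Kd\log\Big(2+\frac L{Kd}\Big),\qquad \Psi=\sqrt{KL\log b}+K\log b+\log\log\frac1\gamma .$$

### 4.1 A lower bound for all tests

**Theorem 4.1 (Portfolio regret on every arm).** There are absolute constants $c,c_0>0$ such that the following holds in Example 2.1 for all $K\ge2$, $d\ge1$, $b\ge2$, $\alpha\le1/10$ and $0<\gamma\le c_0d^{-2}$.

(i) $\mathcal E^\star\ge c(\Phi+\Psi)$.

(ii) For every $\eta>0$ there is $C_\eta$ such that $\mathcal E^\star\ge(\frac12-\eta)\Phi$ whenever $d\ge C_\eta$ and $L\ge C_\eta Kd$.

The proof is in Appendix A.2. The terms in $\Psi$ are already present when $d=1$. They come from adapting the standard minimax argument for bandits [21, Chapter 15] and the idea of [9].

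The new term $\Phi$ arises as follows. Every arm offers a visible game with the same growth rate but its own unknown optimal portfolio. One arm may also contain the hidden game of Theorem 3.1, on a small fraction of the coordinates. A test that abandons some arm early risks missing the hidden game. A test that abandons none collects about $\frac d2\log\frac L{Kd}$ nats of information about each arm's portfolio. Every such nat is subtracted from its evidence against the null.

### 4.2 A betting test that attains it

Given vectors $\mathbf E_1,\dots,\mathbf E_s$ from one arm, write $\hat g_s=\max_{\lambda\in\triangle_d}s^{-1}\sum_{i\le s}\log\lambda^\top\mathbf E_i$.

> **Algorithm 1** (parameter: an integer $B\ge2$).
>
> **Allocation.** Split time into epochs of lengths $1,B,B^2,\dots$. In an epoch of length $n$, use only that epoch's data and set
> $$U_{a,s}=\Big(\sqrt{\hat g_{a,s}}+3\sqrt{\beta\log_+(n/(Ks))/s}\Big)^2.$$
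> An arm with $N\ge1$ pulls in the epoch has index $U_{a,s}$, where $s$ is the largest power of two not exceeding $N$. An arm with no pulls has index $+\infty$. Pull the lowest-numbered arm of largest index.
>
> **Betting on one arm with delay $s_0$.** Number the arm's observations consecutively across epochs. Do not bet on the first $2s_0$ of them. Compute
> $$\bar\lambda=\arg\max_{\lambda\in\triangle_d}\Big\{\sum_{i\le s_0}\log\lambda^\top\mathbf E_i+\sum_{j=0}^d\log\lambda_j\Big\}.$$
> For $k\in\mathbb Z^{d+1}$, let $\mathcal B_k=\{\lambda\in\triangle_d:|\log(\lambda_j/\bar\lambda_j)-k_j|<1\text{ for all }j\}$. Take weights $w_k\propto\prod_j(1+k_j^2)^{-1}$ that sum to one. After $s\ge2s_0$ observations, the arm's wealth is
> $$M^{(s_0)}_s=\sum_kw_k\,\frac{\int_{\mathcal B_k}\prod_{s_0<i\le s}\lambda^\top\mathbf E_i\,\mathrm d\lambda}{\int_{\mathcal B_k}\prod_{s_0<i\le2s_0}\lambda^\top\mathbf E_i\,\mathrm d\lambda},$$
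> where the ratio is read as one if $\mathcal B_k$ is empty.
>
> **Total wealth.**
> $$W_n=\sum_{i\ge0}\frac1{(i+1)(i+2)}\prod_{a=1}^KM^{(2^i)}_{a,N_a(n)}.$$

Each ratio of integrals is the wealth of a universal portfolio [2]. A mixture of wealth processes plays the wealth-weighted average of their portfolios, so $W$ has the form (1). It depends on neither $\alpha$ nor $\gamma$.

**Theorem 4.2 (Upper bound).** For every $\eta\in(0,1]$ there is a choice of $B$, depending only on $\eta$, with the following property. For every map $\mathbf E$ as in Section 2.1, every $K\ge1$, every $\alpha\in(0,1)$ and every $\mathsf Q$ with $g=g_{\mathsf Q}>0$, Algorithm 1 satisfies

$$g\,\mathbb E_{\mathsf Q}[\tau_\alpha]\le L+\Big(\frac12+\eta\Big)\Phi+C_\eta\Big(Kd+\sqrt{KL\log b}+K\log b+\log\log\big(e+\tfrac1g\big)\Big).$$

The proof is in Appendix A.3. The two theorems together give the following.

**Corollary 4.3 (The minimax excess).** Under the conditions of Theorem 4.1,

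$$c(\Phi+\Psi)\le\mathcal E^\star\le C(\Phi+\Psi).$$

Along any sequence of parameters satisfying those conditions:

(i) If $L/(Kd)\to\infty$ and $\Psi=o(\Phi)$, then $\displaystyle\mathcal E^\star=(1+o(1))\,\frac{Kd}2\log\frac L{Kd}$.

(ii) If $\log\log(1/\gamma)=o(L)$, then $\mathcal E^\star=o(L)$ if and only if $K(d+\log b)=o(L)$.

Part (i) applies, for example, when $b=2$, $\gamma=c_0d^{-2}$ and $d\ll L/K\le d^2$. Part (ii) says when the first-order guarantee of [1] can be made uniform over alternatives.

**Remark 4.4 (On SPRUCE at weak signals).** Fix $K$, $d$, $b$ and the tuning of SPRUCE. Let arm 1 always return $(e^g,1,\dots,1)$, and let the other arms always return $(1,\dots,1)$. Take $g=L^{-2}$ and $L\to\infty$. Rejection requires at least $L/g$ pulls of arm 1.

The exploration bonus of SPRUCE is $c_nN^{-1/2}$ plus terms that decrease in the pull count $N$, where $c_n\ge c_1>0$. Hence, whenever arm 1 is pulled after initialization, every arm satisfies $N_a^{-1/2}\le N_1^{-1/2}+g/c_1$. At $N_1\sim L/g$ this gives $N_a\ge(1-o(1))N_1$. SPRUCE therefore needs at least $(K-o(1))L/g$ rounds. Algorithm 1 needs $(1+o(1))L/g$.

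## 5 Proof Ingredients for the Upper Bound

The first two results concern a single arm with growth rate $g$ and optimal log-increments $\ell_i=\log\lambda^{*\top}\mathbf E_i$.

**Proposition 5.1 (Concentration of the hindsight growth rate).** For all $s\in\mathbb N$ and $x>0$,

$$\mathbb P\Big(g-\hat g_s>2\sqrt{\tfrac{\beta gx}s}+\tfrac{\beta x}s\Big)\le e^{-x},$$

$$\mathbb P\Big(\hat g_s-g>2\sqrt{\tfrac{\beta gx}s}+\tfrac{13d+(\beta+8)x}s\Big)\le2e^{-x}.$$

The idea of deriving exponential moments from (2) comes from [1]. Here their variance factor $b$ becomes $\beta g$, and their $d\log s$ becomes $d$. For a single e-value under the null, Ming et al. [22] had already removed the regret term.

**Proposition 5.2 (Portfolio regret after a delay).** For each $s_0\in\mathbb N$ there is a random variable $\xi\ge0$ with $\mathbb E\xi\le Cd$ such that, almost surely, for all $s$,

$$\sum_{2s_0<i\le s}\ell_i-\log M_s^{(s_0)}\le\frac d2\log\Big(1+\frac s{s_0}\Big)+Cd\log\log\Big(3+\frac s{s_0}\Big)+\xi .$$

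The pathwise bound $\frac d2\log s$ of [3] would add $\frac d2\log(1/g)$ per arm to the excess. A delay $s_0\approx d/g$ removes that term and forgoes only $O(d)$ nats. Mixing over the unknown delay is an instance of Robbins's method of mixtures [23].

**Proposition 5.3 (Allocation regret in one epoch).** Let $g=g_{\mathsf Q}>0$. Over an epoch of length $n$,

$$\mathbb E\sum_t(g-g_{A_t})\le C\big(\sqrt{K\beta gn}+K(d+\beta)\big).$$

The index and its analysis adapt the MOSS algorithm of Audibert and Bubeck [24]. The three propositions are proved in Appendices A.4–A.6.

## 6 Conclusions

For one-sided testing of bounded means with at least two arms, and alternatives that include growth rates as small as $c_0d^{-2}$, we determined the worst-case delay relative to the oracle up to absolute constants. When $L/(Kd)\to\infty$ and the portfolio term dominates, the delay is asymptotically $K$ copies of $\frac d2\log\frac L{Kd}$.

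These are minimax statements, and the hard alternatives depend on $\alpha$. We have not optimized the absolute constants, and Algorithm 1 is not designed to be computationally efficient. The minimax excess for much larger $\gamma$ remains open.

## A Proofs of the Main Results

Throughout, each arm has an infinite i.i.d. stream of observations, and its $s$-th pull reveals the $s$-th entry.

### A.1 Proof of Theorem 3.1

**The forest.** Let $\mathbb F_i$ be the field with $q_i=2^{i+3}$ elements. Let $h\ge1$ be the largest integer with $22q_0\cdots q_{h-1}\le d$. Take $n_h=\lfloor d/(22q_0\cdots q_{h-1})\rfloor$ roots at level $h$, and note that $1\le n_h<q_h$.

Each node $v$ at level $i+1$ has $q_i$ children $vx$, indexed by $x\in\mathbb F_i$. Let $n_i$ be the number of nodes at level $i$. Then $d/44\le n_0\le d/22$. Since $h=O(\sqrt{\log d})$, we have $q_h=d^{o(1)}$. Set

$$m_0(d)=(d\,h\,q_h^4)^2,\qquad \delta_d=q_h^{-2},\qquad \mu=m^{-1/2}.$$

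**The labels.** There are $q_i^2\ge q_{i+1}$ polynomials over $\mathbb F_i$ of degree at most two with zero constant term. Assign a distinct one, $P_z$, to each $z\in\mathbb F_{i+1}$.

Under $\pi_\sigma$, every root has label $\sigma\in\{0,1\}\subset\mathbb F_h$. A node $v$ at level $i+1$ with label $z_v$ draws an independent uniform $r_v\in\mathbb F_i$. Its child $vx$ receives the label $P_{z_v}(x)+r_v$.

**The law attached to a labeling.** For each node $v$ at a level $i<h$ and each $z\in\mathbb F_i$, draw an independent sign $S_{v,z}\in\{\pm1\}$ with mean $\mu q_i^{-4}\mathbf 1\{z=z_v\}$. Put $X_{v,z}=q_i^4S_{v,z}$, so that $\mathbb EX_{v,z}=\mu\mathbf 1\{z=z_v\}$. At roots, put $X_{v,z}=0$.

For $v$ at level $i+1$, $z\in\mathbb F_{i+1}$ and $r\in\mathbb F_i$, define

$$T_{v,z,r}=\frac1{q_i}\sum_{x\in\mathbb F_i}X_{vx,\,P_z(x)+r}-X_{v,z}-\frac{2\mu}{q_i}.$$

At roots, keep only the triples with $z=1$. All these variables satisfy $|T_{v,z,r}|\le q_h^4$. Their number is at most

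$$\sum_{i<h}n_iq_{i+1}\le16n_0\sum_{i\ge0}4^{-i}\le d.$$

The observation $Y\in[0,2]^d$ lists the values $1+T_{v,z,r}/q_h^4$, padded with ones. It is a function of the signs that does not involve the labels.

**Proof of (1).** Suppose $z\ne z_v$. The polynomials $P_z+r$ and $P_{z_v}+r_v$ are distinct, so they agree at no more than two points. Hence $\mathbb ET_{v,z,r}\le2\mu/q_i-2\mu/q_i=0$.

Suppose instead that $z=z_v$. When $\sigma=0$, the node $v$ cannot be a root. Hence $\mathbb ET_{v,z,r}\le\mu-\mu-2\mu/q_i<0$.

**Proof of (2).** When $\sigma=1$, all the triples $(v,z_v,r_v)$ are available. Average $T_{v,z_v,r_v}$ over each level and add the $h$ averages. The sum telescopes to

$$T=\frac1{n_0}\sum_{v\text{ a leaf}}X_{v,z_v}-2\mu\sum_{i<h}\frac1{q_i}.$$

Since $\sum_i1/q_i\le1/4$, we have $\mu/2\le\mathbb ET\le\mu$. Also $|T|\le4097$ and $\mathbb ET^2\le2^{24}/n_0+1/m\le2^{25}/n_0$.

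Let $t=2^{-27}n_0\mu$. The payoff $1+tT$ places total weight $thq_h^4\le2^{-27}$ on coordinates of $Y$, so it is the payoff of a portfolio. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathbb E\log(1+tT)\ge\frac{t\mu}2-\frac{t\mu}4=2^{-29}\frac{n_0}m\ge2^{-35}\frac dm .$$

**Proof of (3).** Call a family of laws $(G_z)$ *$\delta$-revealing* if $G_z=(1-\delta)\bar G+\delta G_z'$ for probability laws $\bar G$ and $G'_z$, with $\bar G$ free of $z$. Two members of such a family are within $\delta$ in total variation. The product of a $\delta$-revealing and a $\delta'$-revealing family is $(\delta+\delta')$-revealing.

First consider $m$ samples of the signs at a single level-$i$ node, as a family indexed by its label $z$. Let $\Lambda_z$ be the likelihood ratio against fair signs. Under fair signs,

$$\mathbb E(\Lambda_z-1)^2=(1+q_i^{-8}/m)^m-1\le2q_i^{-8}.$$

It follows that

$$1-\mathbb E\min_z\Lambda_z\le\mathbb E\max_z|\Lambda_z-1|\le(2q_i^{-7})^{1/2}\le q_i^{-3}/2.$$

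The family is therefore $q_i^{-3}/2$-revealing.

We claim that $m$ samples of all signs in the subtree of a level-$i$ node form a $q_i^{-3}$-revealing family, once the labels below that node are averaged out. This holds for $i=0$. Assume it for $i$, and let $v$ be at level $i+1$.

Generate the data of each child's subtree using an independent flag of probability $q_i^{-3}$. An unflagged child draws from $\bar G$, and a flagged child with label $z$ draws from $G'_z$. Each child's label is uniform whatever the value of $z_v$. So, given any pattern with at most one flag, the children's data have a law free of $z_v$. Including the signs at $v$ itself, the subtree is revealing with parameter at most

$$\binom{q_i}2q_i^{-6}+\frac{q_{i+1}^{-3}}2\le\frac{q_i^{-4}}2+\frac{q_{i+1}^{-3}}2\le q_{i+1}^{-3},$$

where the last step uses $q_i\ge8$. This proves the claim. There are fewer than $q_h$ independent trees, so the total variation distance is at most $q_h^{-2}$. ∎

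### A.2 Proof of Theorem 4.1

Fix a level-$\alpha$ test with finite excess $\mathcal E$. Let $H$ be its transcript up to $\tau$, including its internal randomness. We use Lemmas B.1 and B.2, together with the following form of Fano's inequality. If an event has probability at least $p$ under the joint law of $(\omega,H)$, and at most $p'\le1$ under the product of the marginals, then

$$I(\omega;H)\ge p\log(1/p')-\log2. \tag{3}$$

**Proof of (ii).** Fix $\eta\in(0,1/10)$ and put $u=L/(Kd)$. We take $d$ and $u$ large in terms of $\eta$ and prove that $\mathcal E\ge(\frac12-4\eta)\Phi$, which suffices.

*The priors.* Reserve $d'=\lceil\eta d\rceil$ coordinates for the hidden game. Call the others visible and index them by $0,\dots,k$, where $k=d-d'-1$.

Let $\kappa(t)\in[t^2/2,t^2]$ be the KL divergence of a sign with mean $t$ from a fair sign, and put $\epsilon=1/(2d)$. Draw $\theta=(\theta_1,\dots,\theta_k)$ uniformly from $[0,\epsilon]^k$. Define $\theta_0\in[0,\epsilon]$ by

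$$\kappa(\theta_0)+\frac1k\sum_{j=1}^k\kappa(\theta_j)=\kappa(\epsilon).$$

The law $\chi_\theta$ picks $J=0$ with probability $1/2$, and otherwise picks $J$ uniformly from $\{1,\dots,k\}$. It sets $Y_J=1+S$ for a sign $S$ of mean $\theta_J$, and sets every other coordinate to one. Write $\chi_{\mathrm{fair}}$ for the same law with fair signs. Put

$$g_0=\frac{\kappa(\epsilon)}4\in\Big[\frac{\epsilon^2}8,\frac{\epsilon^2}4\Big],\qquad m=\Big\lceil\frac{du^{1-\eta}}{g_0}\Big\rceil,\qquad n=\Big\lfloor\frac{\eta L}{g_0}\Big\rfloor .$$

Then $g_0\ge\gamma$, $m\ge d^3\ge m_0(d')$, $\delta_{d'}\le\eta$ and $n/m\ge\eta Ku^\eta/4\ge2$.

Independently of $\theta$, draw a law $\zeta$ from the prior $\pi_\sigma$ of Theorem 3.1 for $(d',m)$, and set its visible coordinates to one. Let $\Pi_\sigma$ be the resulting prior on $\nu=\frac12\chi_\theta+\frac12\zeta$. An $m$-sample from $\nu$ can be simulated from $\theta$ and an $m$-sample from $\zeta$, so $\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le\eta$.

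*Their growth rates.* The density of $\nu$ with respect to $\nu_0=\frac12\chi_{\mathrm{fair}}+\frac12\zeta$ is $1+\sum_{j=0}^k\theta_j(Y_j-1)$. This is a portfolio payoff that stakes at most half of the capital, and its expected logarithm is $\mathrm{KL}(\nu\|\nu_0)=g_0$.

Under $\Pi_0$ the law $\nu_0$ is null, so Lemma B.1(a) gives $g(\nu)=g_0$. Under $\Pi_1$, put the other half of the capital in the optimal portfolio for $\zeta$. By concavity of the logarithm, $g(\nu)\ge g_0+g(\zeta)/4\ge g_0+\Delta$, where $\Delta=2^{-37}d'/m$.

Let $\mathbb P_0$ be the probability when all arms are drawn independently from $\Pi_0$. There are two cases.

*Case 1: some arm $a$ has $\mathbb P_0(N_a(\tau)\le m)\ge4\eta$.* Lemma B.1(c) gives $\mathbb P_0(\tau\le n)\le2\eta$. Hence $\mathbb P_0(\tau>n,\,N_a(n)\le m)\ge2\eta$. By Lemma B.2(a),

$$\mathcal E\ge\eta\Delta n/2\ge c\eta^3Kd\,u^\eta\ge\Phi .$$

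*Case 2: every arm has $\mathbb P_0(N_a(\tau)>m)>1-4\eta$.* Let $\theta^a$ and $\zeta^a$ be the parameters of arm $a$. Given the $\zeta^a$, the null laws $\nu_0$ do not depend on the $\theta^a$. Lemma B.1(d) and independence of the parameters give

$$\mathcal E\ge I(\theta^1,\dots,\theta^K;H\mid\zeta^1,\dots,\zeta^K)\ge\sum_aI(\theta^a;H).$$

From the first $m$ entries of the stream of arm $a$, form $\hat\theta_j=\frac{4k}m\sum_{i\le m}(Y_{i,j}-1)$ for $1\le j\le k$. Each is unbiased with variance at most $4k/m$. By Markov's inequality, the event

$$\big\{N_a(\tau)>m,\ \ \|\hat\theta-\theta^a\|^2\le4k^2/(\eta m)\big\}$$

has probability at least $1-5\eta$. It is determined by $(\theta^a,H)$.

A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$, and $m\epsilon^2\ge4ku^{1-\eta}$. Under the product of the marginals, the event therefore has probability at most $(18/(\eta u^{1-\eta}))^{k/2}$. By (3),

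$$\mathcal E\ge K\Big[(1-5\eta)\frac k2\log\frac{\eta u^{1-\eta}}{18}-\log2\Big]\ge\Big(\frac12-4\eta\Big)\Phi .$$

**Proof of (i).** It is enough to bound $\mathcal E$ below by a constant multiple of each term.

*The terms involving $b$.* Let $\nu_s$ return $(b,1,\dots,1)$ with probability $s$, and $(1,\dots,1)$ otherwise. Then $g(\nu_s)=s\log b$. Put

$$p=2\cdot10^{-5},\qquad j=\max\{1,\lfloor L/(K\log b)\rfloor\},\qquad m=5j,\qquad p'=p(1-j^{-1/2}).$$

Bounding KL by $\chi^2$ gives $\mathrm{KL}(\nu_{p'}\|\nu_p)\le2p/j$. By Pinsker's inequality, the $m$-fold products are within $1/100$ in total variation. Also $Kmp'\log b\le L/100$, since $p'=0$ when $j=1$. Lemma B.2(b) with $\Delta=pj^{-1/2}\log b$ yields

$$\mathcal E\ge cK\sqrt j\,\log b\ge c\big(K\log b+\sqrt{KL\log b}\big). \tag{4}$$

*The term $\Phi$.* Let $C_1\ge176$ be a valid constant in (ii) for $\eta=1/4$.

- If $d\ge C_1$ and $L\ge C_1Kd$, apply (ii).
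- If $d<C_1$, then $\Phi\le C(K+\sqrt{KL})$ and (4) applies.
- If $d\ge C_1$ and $L<C_1Kd$, then $\Phi\le CKd$. Take the priors of Theorem 3.1 with $m=5\lceil m_0(d)\rceil\le Cd^3$. Here $g_0=0$, and $\Delta=2^{-35}d/m\ge\gamma$ if $c_0$ is small. Lemma B.2(b) gives $\mathcal E\ge cKd$.

*The iterated logarithm.* Let $J$ be the largest integer with $(1000J)^J\le1/\gamma$. For small $c_0$, we have $\log J\ge\frac12\log\log(1/\gamma)$. Draw $\omega$ uniformly from $\{1,\dots,J\}$. Let every arm return $(1+S,1,\dots,1)$, where the sign $S$ has mean $t>0$ with $\kappa(t)=g^\omega:=(1000J)^{-\omega}$. The growth rate is $g^\omega$, so Lemma B.1(d) gives $\mathcal E\ge I(\omega;H)$.

Suppose $\mathcal E\le\log J$. Then $g^\omega\,\mathbb E[\tau\mid\omega]\le JL$. By Markov's inequality and Lemma B.1(c), with probability at least $1/2$,

$$\frac L{100g^\omega}<\tau\le\frac{10JL}{g^\omega}.$$

These $J$ intervals are disjoint, so (3) gives $\mathcal E\ge\frac12\log J-\log2$. The same inequality is trivial if $\mathcal E>\log J$. Together with $\mathcal E\ge c$ from (4), it implies $\mathcal E\ge c\log\log(1/\gamma)$. ∎

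### A.3 Proof of Theorem 4.2

Fix $n$ and put

$$T=\min(\tau_\alpha,n),\qquad x=g\,\mathbb ET,\qquad G=K(d+\beta),\qquad G'=G+\log\log(e+1/g).$$

Write $\mathrm{Reg}=\sum_{t\le T}(g-g_{A_t})$ and $f(y)=Kd\log(1+y/(Kd))$.

**Allocation.** Whether epoch $j$ has begun by time $T$ is determined by earlier data. That event is thus independent of the regret over the whole epoch. If the epoch has begun, then $B^j\le BT$. Proposition 5.3 and the trivial bound $B^jg$ give

$$\mathbb E\,\mathrm{Reg}\le C\,\mathbb E\sum_{j:\,B^j\le BT}\Big(\sqrt{K\beta gB^j}+\min(B^jg,G)\Big)\le C\sqrt{BK\beta x}+CG+\frac{CG\log(1+x/G)}{\log B},$$

where the last step uses Jensen's inequality. Since $\log(1+y)\le\sqrt y$, we have $G\log(1+x/G)\le f(x)+\sqrt{K\beta x}$. Choosing $B$ large in terms of $\eta$ yields

$$\mathbb E\,\mathrm{Reg}\le\frac\eta2f(x)+C_\eta\big(\sqrt{K\beta x}+G\big). \tag{5}$$

**Wealth.** Let $s_0=2^i$, where $i\ge0$ is least such that $s_0\ge d/g$. Then $s_0g\le2d+\log b$. The weight of this delay in $W$ has negative logarithm at most $2\log(i+2)\le CG'$.

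Apply Proposition 5.2 to every arm. Its term $Cd\log\log(3+s/s_0)$ is at most $\frac\eta2d\log(1+s/s_0)+C_\eta d$. By concavity,

$$d\sum_a\log(1+N_a(T)/s_0)\le f(gT).$$

Consider the optimal log-increments earned after each arm's first $2s_0$ pulls. By optional stopping at the bounded time $T$, their sum has expectation at least $x-\mathbb E\,\mathrm{Reg}-2Ks_0g$. Finally, $W_T\le b/\alpha$. Combining these facts,

$$L+\log b\ge\mathbb E\log W_T\ge x-\mathbb E\,\mathrm{Reg}-\frac{1+\eta}2f(x)-C_\eta G'.$$

**Solving for $x$.** With (5), this gives

$$x\le L+\Big(\frac12+\eta\Big)f(x)+C_\eta\big(\sqrt{K\beta x}+G'\big). \tag{6}$$

Since $f(x)\le\sqrt{Kdx}$, inequality (6) implies $x\le2L+C_\eta G'$. Therefore $f(x)\le\Phi+C_\eta G'$ and $\sqrt{K\beta x}\le\sqrt{2K\beta L}+C_\eta G'$. Substitute these bounds in (6), use $\beta\le4\log b$, and let $n\to\infty$. ∎

### A.4 Proof of Proposition 5.1

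Let $\ell=\ell_1$ and $\varphi(y)=e^{-y}-1+y$. Applying (2) to $\tilde\lambda$ gives $\mathbb E\varphi(\ell)\le g$. For $|t|\le1/\beta$ we claim that

$$e^{t\ell}-1-t\ell\le t^2\beta\,\varphi(\ell).$$

For $\ell\le0$, comparing power series bounds the left side by $t^2\varphi(\ell)$. For $0\le\ell\le\log b$, the left side is at most $t^2\ell^2$, and $\ell^2\le(2+\ell)\varphi(\ell)$. This proves the claim, and hence $\mathbb Ee^{t(\ell-g)}\le e^{t^2\beta g}$.

Apply a Chernoff bound with $1/|t|=\beta+\sqrt{\beta gs/x}$. Each one-sided deviation of $\bar\ell=s^{-1}\sum_{i\le s}\ell_i$ from $g$ then exceeds $2\sqrt{\beta gx/s}+\beta x/s$ with probability at most $e^{-x}$. Finally, $\bar\ell\le\hat g_s\le\bar\ell+Z/s$, where $Z$ is the variable in Lemma B.3. ∎

### A.5 Proof of Proposition 5.2

We use the notation $\rho_\lambda$, $R_s$ and $D$ of Appendix B.2. Let $Z$ and $Z'$ be the variables of Lemma B.3 for the first and second blocks of $s_0$ observations.

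**The first block.** Compare the objective defining $\bar\lambda$ with its value at $(\bar\lambda+\lambda^*)/2$. Concavity of $\log R_{s_0}$ gives

$$\sum_j\log(1+\lambda_j^*/\bar\lambda_j)\le\tfrac12\log R_{s_0}(\bar\lambda)+(d+1)\log2 .$$

By the definition of $Z$,

$$\sum_j\log(1+\lambda_j^*/\bar\lambda_j)+\frac{s_0D(\bar\lambda)}{50}\le A:=\frac Z2+2d. \tag{7}$$

From now on, condition on the first block. Let $R_s$ refer to observations $s_0+1,\dots,s_0+s$.

**A box for each time scale.** Fix an integer $l\ge1$. Put

$$S=4^ls_0,\qquad \epsilon=2^{-l}/32,\qquad \lambda^\circ=(1-4^{-l})\lambda^*+4^{-l}\bar\lambda .$$

Convexity and (7) give $SD(\lambda^\circ)\le50A$. Choose $k$ with $\lambda^\circ\in\mathcal B_k$. Then $|k_j|\le1+2l+\log(1+\lambda^*_j/\bar\lambda_j)$, so

$$-\log w_k\le Cd\log(1+l)+2A. \tag{8}$$

For $\lambda\in\mathcal B_k$, let $\lambda'=\lambda^\circ+\epsilon(\lambda-\lambda^\circ)$, which also lies in $\mathcal B_k$. Both $\lambda$ and $\lambda'$ are at most $8\lambda^\circ$ coordinatewise.

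By (2), $1-\mathbb E\rho_\lambda$ is a linear form in $\lambda$ with nonnegative coefficients. Hence $1-\mathbb E\rho_{\lambda'}\le8(1-\mathbb E\rho_{\lambda^\circ})$. Moreover,

$$\big|\sqrt{\rho_{\lambda'}}-\sqrt{\rho_{\lambda^\circ}}\big|\le\frac{\epsilon\,|\rho_\lambda-\rho_{\lambda^\circ}|}{\sqrt{\rho_{\lambda^\circ}}}\le4\epsilon\,\big|\sqrt{\rho_\lambda}-\sqrt{\rho_{\lambda^\circ}}\big| .$$

Inserting both bounds in (9) gives $D(\lambda')\le8D(\lambda^\circ)+32\epsilon^2D(\lambda)$. Since $\rho_{\lambda'}\ge3/8$, inequality (10) yields

$$\mathbb E[1/R_S(\lambda')]\le e^{14SD(\lambda')}\le e^{CA+s_0D(\lambda)}.$$

**The wealth of that box.** Let $\mathsf U$ be the uniform law on $\mathcal B_k$. Put $V_s=\int R_s\,\mathrm d\mathsf U$ and $v=\int e^{-s_0D}\,\mathrm d\mathsf U$. The change of variables $\lambda\mapsto\lambda'$ gives $V_S\ge\epsilon^d\int R_S(\lambda')\,\mathrm d\mathsf U(\lambda)$. By Cauchy–Schwarz,

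$$v^2\le\int R_S(\lambda')\,\mathrm d\mathsf U(\lambda)\cdot\int\frac{e^{-2s_0D(\lambda)}}{R_S(\lambda')}\,\mathrm d\mathsf U(\lambda).$$

Consequently $\mathbb E[v/V_S]\le\epsilon^{-d}e^{CA}$.

The process $V$ is a positive supermartingale by (2), so $1/V$ is a submartingale. Doob's inequality shows that, with probability at least $1-e^{-x}$,

$$\min_{s\le S}V_s\ge v\,\epsilon^de^{-CA-x}.$$

In the other direction, $V_{s_0}\le e^{Z'/2}\int R_{s_0}^{1/2}\,\mathrm d\mathsf U$, and this integral has mean at most $v$. Thus $V_{s_0}\le ve^{Z'/2+x}$ with probability at least $1-e^{-x}$.

**Conclusion.** Take $x=y+2\log(1+l)$ and a union bound over $l$. By (8), with probability at least $1-2e^{-y}$, for all $l\ge1$ and all $s_0\le s\le4^ls_0$,

$$\sum_{2s_0<i\le s_0+s}\ell_i-\log M^{(s_0)}_{s_0+s}\le-\log\frac{w_kV_s}{V_{s_0}}\le dl\log2+Cd\log(1+l)+CA+\frac{Z'}2+2y .$$

For each $s$, use the least admissible $l$, which satisfies $2^l\le2\sqrt{s/s_0}$. We have $\mathbb EA+\mathbb EZ'\le Cd$, so integrating the tail in $y$ proves the proposition. ∎

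### A.6 Proof of Proposition 5.3

Put $m=n/K$ and $x_s=\log_+(m/s)$. In this proof $s$ ranges over powers of two.

**The index of an optimal arm $a^*$.** If $g-\hat g\le2\sqrt{gy}+y$, then $\sqrt g\le\sqrt{\hat g}+3\sqrt y$. Proposition 5.1 therefore gives

$$\mathbb P\big(\sqrt g-\sqrt{U_{a^*,s}}>3\sqrt{\beta z/s}\big)\le e^{-x_s-z}\qquad(z>0).$$

Let $\Gamma=\sup_s(g-U_{a^*,s})_+$. Using $(g-U)_+\le2\sqrt g(\sqrt g-\sqrt U)_+$ and integrating the tail,

$$\mathbb E\Gamma\le6\sum_s\min(1,s/m)\sqrt{\beta g/s}\le C\sqrt{\beta g/m}.$$

**The index of any arm $a$.** With $y=\beta x_s/s$, expanding the square gives

$$U_{a,s}-g_a\le4(\hat g_{a,s}-g_a)_++6\sqrt{gy}+12y.$$

For $s\ge\beta/g$ we have $\beta/s\le\sqrt{\beta g/s}$. Apply Proposition 5.1 with $x=z+|\log(s/m)|$, and take a union bound using $\sum_se^{-|\log(s/m)|}\le4$. This produces a variable $Z_a\ge0$ with $\mathbb P(Z_a>z)\le8e^{-z}$ such that, for all $s\ge\beta/g$,

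$$U_{a,s}-g_a\le\frac{52d}s+C\sqrt{\frac{\beta g}s}\,\big(1+|\log(s/m)|+Z_a\big).$$

**Summing over arms.** Let $N_a$ be the number of pulls of arm $a$ in the epoch. If $N_a\le1$, the arm contributes at most $g\le\beta$. Otherwise its last pull used an index $U_{a,s}$ with $s<N_a\le2s$. If $s<\beta/g$, it contributes at most $2\beta$.

In the remaining case $U_{a,s}\ge g-\Gamma$, because the arm was chosen. For all $r>0$ and $z\ge0$ we have $\sqrt r(1+|\log r|+z)\le C(1+r+z^2)$. Taking $r=s/m$ gives

$$N_a(g-g_a)\le N_a\Gamma+104d+C\sqrt{\beta gm}\,\big(1+N_a/m+Z_a^2\big).$$

Sum over $a$, use $\sum_aN_a=Km=n$, and take expectations. ∎

## B Auxiliary lemmas

### B.1 Changes of measure

This subsection concerns Example 2.1 and a fixed level-$\alpha$ test with transcript $H$. We use the divergence decomposition [21, 25]: if $\mathbb E_{\mathsf Q}\tau<\infty$, the KL divergence between the laws of $H$ under $\mathsf Q$ and $\mathsf P$ is

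$$\sum_a\mathbb E_{\mathsf Q}[N_a(\tau)]\,\mathrm{KL}(\mathsf Q_a\|\mathsf P_a).$$

The same identity holds at a fixed time. Part (a) below is the duality between growth rates and reverse information projections [26].

**Lemma B.1.**

(a) $g(\nu)=\min\{\mathrm{KL}(\nu\|\nu_0):\nu_0\text{ null}\}$.

(b) If $\mathbb E_{\mathsf Q}\tau<\infty$, then $g_{\mathsf Q}\mathbb E_{\mathsf Q}\tau-L\ge\sum_a(g_{\mathsf Q}-g_a)\,\mathbb E_{\mathsf Q}N_a(\tau)$.

(c) For every $\mathsf Q$ and $n$, $\mathbb P_{\mathsf Q}(\tau\le n)\le(ng_{\mathsf Q}+\log2)/L$.

(d) Let $\mathsf Q^\omega$ be a random alternative with $g_{\mathsf Q^\omega}\ge\gamma$. Suppose that one fixed $\mathsf P\in\mathcal P$ satisfies $\mathrm{KL}(\mathsf Q_a^\omega\|\mathsf P_a)=g_{\mathsf Q^\omega}$ for all $a$ and $\omega$. Then $\mathcal E\ge I(\omega;H)$.

*Proof.* (a) Let $f=\lambda^{*\top}\mathbf E$. For null $\nu_0$, the Donsker–Varadhan inequality gives $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu\log f-\log\mathbb E_{\nu_0}f\ge g(\nu)$. Conversely, take the measure $\nu/f$ and put the remaining mass at the origin. By (2), this is a null probability law $\nu_0$, and $\mathrm d\nu/\mathrm d\nu_0\le f$.

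(b) Choose each $\mathsf P_a$ to attain the minimum in (a). The event $\{\tau<\infty\}$ has probability one under $\mathsf Q$ and at most $\alpha$ under $\mathsf P$. Data processing gives $\sum_ag_a\mathbb E_{\mathsf Q}N_a(\tau)\ge L$.

(c) With the same $\mathsf P$, apply data processing to $\{\tau\le n\}$ at time $n$. This gives $L\,\mathbb P_{\mathsf Q}(\tau\le n)-\log2\le ng_{\mathsf Q}$.

(d) We may assume $\mathcal E<\infty$. Let $\bar{\mathsf Q}_H$ be the marginal law of $H$. Then

$$L+\mathcal E\ge\mathbb E_\omega\,\mathrm{KL}(\mathsf Q_H^\omega\|\mathsf P_H)=I(\omega;H)+\mathrm{KL}(\bar{\mathsf Q}_H\|\mathsf P_H).$$

The last term is at least $L$, as in (b). ∎

**Lemma B.2 (Planting a better arm).** Let $\Pi_0,\Pi_1$ be priors with $\mathrm{TV}(\Pi_0^{(m)},\Pi_1^{(m)})\le\delta$. Suppose that $g(\nu)\le g_0$ under $\Pi_0$ and that $g(\nu)\ge g_0+\Delta\ge\gamma$ under $\Pi_1$, where $\Delta>0$. Let $\mathbb P_0$ be the probability when all arms are drawn independently from $\Pi_0$.

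(a) For every arm $a$ and every $n\ge m$,

$$\mathcal E\ge\Delta(n-m)\big[\mathbb P_0(\tau>n,\,N_a(n)\le m)-\delta\big].$$

(b) Suppose also that $K\ge2$, $\alpha\le1/10$, $\delta\le1/100$, $Kmg_0\le L/100$, and $5$ divides $m$. Then $\mathcal E\ge\Delta Km/200$.

*Proof.* (a) Draw arm $a$ from $\Pi_1$ instead. The event in brackets depends on that arm's stream only through its first $m$ entries, so its probability changes by at most $\delta$. On the event, the other arms receive at least $n-m$ pulls. Now average Lemma B.1(b) over the prior.

(b) Let $n=3Km/5$, and continue the allocation arbitrarily after $\tau$. Some arm has $\mathbb E_0N_a(n)\le3m/5$, and hence $\mathbb P_0(N_a(n)>m)\le0.6$. Lemma B.1(c) gives $\mathbb P_0(\tau\le n)\le0.32$. The bracket in (a) is thus at least $0.07$, and $n-m\ge Km/10$. ∎

### B.2 Wealth relative to the numeraire

Fix one arm, and define

$$\rho_\lambda=\frac{\lambda^\top\mathbf E}{\lambda^{*\top}\mathbf E},\qquad R_s(\lambda)=\prod_{i\le s}\frac{\lambda^\top\mathbf E_i}{\lambda^{*\top}\mathbf E_i},$$

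$$D(\lambda)=1-\mathbb E\sqrt{\rho_\lambda}=\tfrac12(1-\mathbb E\rho_\lambda)+\tfrac12\mathbb E(1-\sqrt{\rho_\lambda})^2. \tag{9}$$

Both terms in (9) are nonnegative. The function $D$ is convex, and $D(\lambda^*)=0$. We need two further facts.

First, the identity $1/\rho=1+(1-\rho)+(1-\sqrt\rho)^2(1+1/\sqrt\rho)^2$ shows that

$$\rho_\lambda\ge3/8\quad\Longrightarrow\quad\mathbb E[1/\rho_\lambda]\le1+14D(\lambda). \tag{10}$$

Second, for all $\lambda,\lambda'\in\triangle_d$,

$$D(\lambda')\le50\,D\big(\tfrac{\lambda+\lambda'}2\big)+50\,D(\lambda). \tag{11}$$

To see this, put $w=(\rho_\lambda+\rho_{\lambda'})/2$. Then $1-\mathbb E\rho_{\lambda'}\le2(1-\mathbb Ew)$. Also $|\sqrt{\rho_{\lambda'}}-\sqrt{\rho_\lambda}|\le4|\sqrt w-\sqrt{\rho_\lambda}|$, so $|1-\sqrt{\rho_{\lambda'}}|\le4|1-\sqrt w|+5|1-\sqrt{\rho_\lambda}|$. Insert these bounds in (9).

The next proof uses the device of contracting the simplex towards a point, due to Blum and Kalai [27].

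**Lemma B.3.** For every $s$, the variable $Z=\sup_\lambda\{\log R_s(\lambda)+sD(\lambda)/25\}$ is nonnegative and satisfies $\mathbb Ee^{Z/8}\le e^{13d/8}$. In particular, $\mathbb EZ\le13d$ and $\mathbb P(Z>13d+8x)\le e^{-x}$.

*Proof.* Taking $\lambda=\lambda^*$ shows that $Z\ge0$. All integrals below are with respect to the uniform law on $\triangle_d$. Put

$$v(y)=\int e^{-yD},\qquad I=\int R_s^{1/2}e^{sD/2},\qquad J=\int R_s^{1/4}e^{-sD}.$$

Contracting towards $\lambda^*$ by the factor $1/6$ gives $v(3s)\ge6^{-d}v(s/2)$. Since $\mathbb ER_s^{1/2}=(1-D)^s$, we also have $\mathbb EI\le v(s/2)$.

For any $\lambda'$, restrict the integral $I$ to points of the form $(\lambda+\lambda')/2$. Log-concavity of $R_s$ and (11) give

$$I\ge2^{-d}R_s(\lambda')^{1/4}e^{sD(\lambda')/100}J.$$

Taking the supremum over $\lambda'$ yields $e^{Z/4}\le2^dI/J$.

To bound $J$ from below, let $\lambda^+=(\lambda+\lambda^*)/2$. Then $D(\lambda^+)\le D(\lambda)/2$, so $J\ge2^{-d}\int R_s(\lambda^+)^{1/4}e^{-sD(\lambda)}$. By (10) and Jensen's inequality, $\mathbb ER_s(\lambda^+)^{-1/4}\le e^{2sD(\lambda)}$. Cauchy–Schwarz gives

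$$v(3s)^2\le\int R_s(\lambda^+)^{1/4}e^{-sD(\lambda)}\cdot\int R_s(\lambda^+)^{-1/4}e^{-5sD(\lambda)},$$

and hence $\mathbb E[1/J]\le2^d/v(3s)$. A final application of Cauchy–Schwarz gives

$$\mathbb Ee^{Z/8}\le\big(2^d\,\mathbb E[I]\,\mathbb E[1/J]\big)^{1/2}\le24^{d/2}\le e^{13d/8}.\qquad∎$$
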